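# When Do Leaderboards Identify Capability Transfer? A Sharp Dichotomy under Score-Driven Forking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal analyses of language-model leaderboards rely on independent component analysis (ICA), which treats the entries of a model family as independent draws. Real entries are often fine-tuned from earlier entries. The parent is frequently unrecorded, and developers choose it after reading the scores. We determine what remains identifiable when parents are hidden and chosen by an arbitrary rule. Non-Gaussianity is no longer the criterion. For sources with density proportional to $|t|^{\beta-1}e^{-|t|^p}$, transfer is identifiable if and only if $p\le1$ or $\beta\le1/2$. Otherwise any two transfer matrices, including those of opposite hierarchies, can produce mutually absolutely continuous laws for the entire infinite leaderboard. Both halves follow from nonparametric theorems. The positive half uses two new procedures, based on records and on near-ties, that need neither the lineage nor a model of developer behavior.

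## 1 Introduction

Public leaderboards report the outcomes of thousands of fine-tuning runs. Jin et al. (2025) use them to study *capability transfer*, the extent to which improving one skill improves another. Their Hierarchical Component Analysis (HCA) applies ICA within each base-model family and aligns the results into a shared hierarchy. Its guarantee rests on the theorem that independent non-Gaussian sources determine their mixing directions (Comon, 1994).

Two features of leaderboards fall outside that theorem. First, entries descend from one another. Jin et al. note that the listed base model is often itself a tuned checkpoint, and fewer than 30% of Hugging Face models name a parent (Horwitz et al., 2025). Second, the lineage depends on the data, because people consult a leaderboard to decide what to build on.

Existing theory does not cover this combination:

- (i) Causal representation learning assumes a fixed sampling distribution in each domain. ICA for dependent samples still treats the sources as independent processes, which selection on scores destroys.
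- (ii) Comparative methods in biology correct for shared ancestry by using a known tree.

We address two questions:

- (i) Can transfer be recovered with no assumption on how parents are chosen?
- (ii) When it cannot, is the obstacle the algorithm or the data?

Theorem 1 answers both with a sharp dichotomy. For example, sources with density proportional to $e^{-|t|^p}$ are identifiable from independent samples exactly when $p\ne2$. On a leaderboard they are identifiable exactly when $p\le1$. Section 3 gives the recovery procedures, and Section 4 gives the matching impossibility theorem.

### 1.1 Notation

There are $d\ge2$ latent capabilities. In family $k$, a source vector $\epsilon$ moves the capabilities by $B_k^{-1}\epsilon$ and the scores by $R_k\epsilon$, where $R_k=GB_k^{-1}$. As in HCA, $B_k$ is invertible and lower-triangular, and $G$ is shared. Score differences reveal the column space of $G$, so we take $G$ square and invertible.

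When treating one family we drop $k$ and allow any invertible $R$. Its column $r_i$ is the *response direction* of source $i$: the proportions in which all benchmarks move when capability $i$ is trained.

We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C$ may depend on the matrices and source laws, but never on the rule for choosing parents.

## 2 From independent samples to a score-driven leaderboard

**Definition 1.** A *leaderboard* starts from a fixed base model $x_0\in\mathbb R^d$ and grows by
$$x_n=x_{a(n)}+R\epsilon_n,\qquad a(n)\in\{0,\dots,n-1\}.\tag{1}$$
A *forking rule* chooses the parent $a(n)$ as any measurable, possibly randomized, function of the past. Then $\epsilon_n$ is drawn independently, with independent coordinates having densities $f_1,\dots,f_d$. We observe $x_0,x_1,\dots$ in upload order. The parents and the rule are unknown.

The rule $a(n)=0$ gives the independent samples assumed by HCA. Other simple rules already mislead. Take $R=I$, so there is no transfer, with identically distributed centered sources. If everyone forks the entry with the best average, the leader performs a random walk with steps $\epsilon\,1\{\mathbf 1^\top\epsilon>0\}$. Hence $x_n/n$ tends to a positive multiple of $\mathbf 1$, and every empirical correlation between benchmarks tends to one.

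**Definition 2.** Fix the source laws. Matrices $R,R'$ are *separable* if some event has probability one under $R$ for every rule, and probability zero under $R'$ for every rule. Transfer is *identifiable* if $R,R'$ are separable whenever they differ by more than a permutation and rescaling of columns.

**Theorem 1.** *Suppose every source has density*
$$f_{\beta,p}(t)\propto|t|^{\beta-1}e^{-|t|^p},\qquad \beta,p>0.$$

*(a) If $p\le1$ or $\beta\le1/2$, transfer is identifiable.*

*(b) If $p>1$ and $\beta>1/2$, then for any two invertible matrices $R,R'$ there are forking rules under which the two laws of $(x_n)_{n\ge0}$ are mutually absolutely continuous.*

Consistency in probability gives almost sure convergence along a subsequence. So in case (b), no nonconstant function of $R$ has an estimator that is consistent for every rule. This holds even when $G=I$ is known and the capabilities are observed directly.

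> **FINDING 1: A DIFFERENT IDENTIFIABILITY CRITERION**
> Under score-driven forking, identifiability depends on the tails of the sources and on their concentration near zero. Non-Gaussianity is not enough.

## 3 Recovering transfer from records and ties

A forking rule can only choose among entries that already exist. This limits its control over two kinds of events: entries that land beyond all earlier ones, and entries that almost tie an earlier one.

### 3.1 Algorithm description

The record procedure has three steps.

1. **Compute margins.** For a direction $\omega$, let $y_t=\omega^\top x_t$ and
$$Z_t^+=y_t-\max_{j<t}y_j,\qquad Z_t^-=\min_{j<t}y_j-y_t.$$
Let $S_{n,J}=\sum_{t\le n}\sum_\pm1\{Z_t^\pm>J\}$. Let $\hat J$ be the largest integer $J\ge0$ with $S_{n,J}\ge J^2$.

2. **Estimate a tail scale.** For a test function $w_J$, let $W_{n,J}=\sum_{t\le n}\sum_\pm w_J(Z_t^\pm)$. This sum calibrates how far behind the record the unknown parents were. Evaluate $S$ and $W$ at $J=\hat J$.
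   - For tails of order $e^{-t^p}$, use $w_J(z)=e^{-((J-z)/\gamma)^p}1\{z\le J/2\}$ and set $\hat\sigma(\omega)=\sup\{\gamma>0:W\le S\}$.
   - For tails of order $t^{-\alpha}$, use $w_J(z)=(J-z)^{-\alpha}1\{z\le J/2\}$ and set $\hat\sigma(\omega)=(S/W)^{1/\alpha}$.

   Set $\hat\sigma=0$ while $\hat J<2$.

3. **Fit the directions.** Draw independent standard Gaussian vectors $\omega_1,\omega_2,\dots$. With $h$ the number of heavy-tailed sources, return a $d\times h$ matrix $\hat R$ that minimizes, to within $1/n$,
$$\sum_j2^{-j}\min\Big\{1,\big|\hat\sigma(\omega_j)-\|\hat R^\top\omega_j\|_\alpha\big|\Big\}.$$
Here $\alpha=\infty$ for tails of order $e^{-t^p}$.

The tie procedure is for sources that concentrate near zero with exponent $\beta$. Put $\delta=(\log^2n/n)^{1/\beta}$. It returns all unit vectors $m$ for which
$$\#\Big\{t\le n:\min_{j<t}|m^\top(x_t-x_j)|\le\delta\Big\}\ge(\log n)^{3/2}.$$

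### 3.2 Theoretical foundation

Below, $\epsilon_i$ denotes the $i$-th coordinate of a source vector, and $T_i(x)$ stands for each of the two tails $\Pr(\pm\epsilon_i>x)$. Source scales are absorbed into $R$.

**Assumption 1 (Heavy tails).** For some $1\le h\le d$, one of the following holds.

- **(E)** There is $p\in(0,1]$ such that, for $i\le h$ and every $\eta>0$,
$$T_i(s)\le C_\eta e^{-(1-\eta)s^p},\qquad T_i(x)\le C_\eta e^{(1+\eta)s^p}T_i(x+s)\qquad(x\in\mathbb R,\ s\ge0).$$
For $i>h$, $\mathbb Ee^{t|\epsilon_i|^p}<\infty$ for all $t$.
- **(P)** There is $\alpha\in(0,\infty)\setminus\{2\}$ such that $x^\alpha T_i(x)$ tends to $1$ for $i\le h$, and to $0$ for $i>h$.

Laplace and logistic sources satisfy (E). Student sources satisfy (P), except with two degrees of freedom. The sources may have different laws and nonzero means.

**Theorem 2.** *Under Assumption 1, $\hat R$ converges to $(r_1,\dots,r_h)$ up to the order and signs of its columns. Convergence holds almost surely for every rule, and in probability uniformly over rules. It also holds if the parent in (1) is replaced by any point of the convex hull of the earlier entries, as in linear model merging.*

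**Remark 1.** For log-concave sources satisfying (E) with $p=1$, a variant uses only entries outside the convex hull of their predecessors. All other entries may be withheld in any score-dependent way (Appendix B.3).

**Definition 3.** A source is *$\beta$-spiky* if $f_i(t)\le C|t|^{\beta-1}$ for all $t$, and $\Pr(|\epsilon_i|\le\delta)\ge c\delta^\beta$ for $\delta\le1$.

Such a source is one that fine-tuning often leaves almost untouched.

**Theorem 3.**

*(a) If all sources are $\beta$-spiky with $\beta\le1/2$, transfer is identifiable.*

*(b) Suppose also that $\beta<1/2$ and that the sources have a finite moment of some positive order. With probability tending to one uniformly over rules, the tie procedure returns every normalized row of $R^{-1}$, and every returned vector is within $n^{2-1/\beta}(\log n)^{4/\beta}$ of such a row, up to sign.*

*(c) Transfer is also identifiable if at least two sources are $\beta$-spiky with $\beta<1/2$, the others have bounded densities, and at most one is Gaussian.*

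In part (c), near-ties in one spiky source expose infinitely many parent–child pairs. Ordinary ICA on those pairs then recovers the other directions.

**Corollary 1.** *Suppose every family satisfies the hypotheses of Theorem 2 with $h=d$, or of Theorem 3(b). Assume the node-level non-degeneracy used by Jin et al. (2025): for each $i$, the $i$-th rows of the $B_k$ span a space of dimension $i$. Then, for arbitrary forking rules, one can consistently recover the order of the hierarchy, every family's response directions, and $G^{-1}$ up to a lower-triangular factor on the left.*

> **FINDING 2: THE HIERARCHY CAN SURVIVE ARBITRARY SELECTION**
> With heavy-tailed or spiky sources, the hierarchy that HCA identifies from independent samples is recoverable under every forking rule.

## 4 Impossibility results

For a function $f$ on $\mathbb R$, let $\bar f(x)$ and $f^*(x)$ be its average and its essential supremum over $[x-\frac12,x+\frac12]$.

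**Assumption 2 (No spikes).** Each $f_i$ is square integrable. For some $s\in(0,1]$ and all small $t>0$,
$$\int(f_i(x+t)-f_i(x))^2dx\le Ct^s,\qquad\int_{\{\bar f_i<t\}}f_i^*(x)\,dx\le Ct^s.$$

**Definition 4.** Source $i$ is *light* if, for every $\rho>0$,
$$\int\frac{f_i(x)}{\Pr(|\epsilon_i-x|\le\rho)}\,dx<\infty.$$

This integral is the expected number of draws, in an infinite independent sample, that land farther than $\rho$ from all earlier draws. Every bounded source is light. Uniform laws and finite Gaussian mixtures are light and satisfy Assumption 2.

**Theorem 4.** *Let Assumption 2 hold, and let invertible matrices $R,R'$ differ only in columns belonging to light sources.*

*(a) If every $f_i$ is positive almost everywhere, there are rules under which both leaderboard laws are mutually absolutely continuous with the law of one common i.i.d. sequence.*

*(b) If every $f_i$ is positive almost everywhere on a bounded open interval containing $0$, and vanishes elsewhere, there are rules under which the two laws are not mutually singular.*

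The idea is that parents are chosen to imitate the steps of the other model. The difficulty is that only $n$ random parents are available at time $n$. Plain reweighting has a squared Hellinger error of order $1/n$, which is not summable. Assumption 2 lets us improve this to a summable error locally. Lightness lets us sum those errors over all locations.

**Remark 2.** The overlap can be nearly total. If both leaderboards are seeded with the same sufficiently large random initial population, the laws of the two infinite sequences can be made arbitrarily close in total variation (Appendix D.2, Step 4).

Theorems 2 and 4 also settle a mixed case exactly.

**Corollary 2.** *Let source $i$ have density $f_{\beta_i,p_i}$ with $\beta_i>1/2$. Suppose $p_1=\dots=p_h\le1$ and $p_i>1$ for $i>h$. Then the first $h$ columns of $R$ are consistently estimable up to order and sign. Any two invertible matrices sharing those columns admit rules with mutually absolutely continuous laws.*

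> **FINDING 3: MORE ENTRIES NEED NOT HELP**
> With light sources and no spikes, even an infinite leaderboard can fail to determine the size, sign or direction of transfer.

## 5 Scope, limitations, and conclusion

**For post-training evaluation.** An observational claim about transfer needs an assumption beyond non-Gaussianity. It can concern how parents are chosen, or it can be a tail or spike condition as in Section 3. Theorem 4 does not contradict the empirical finding of Jin et al. (2025), who tested it by fine-tuning. It shows why such a test adds information.

**For leaderboard design.** If infinitely many submissions declare their parent before training, their score differences are independent draws of $R\epsilon$. Classical ICA then applies again.

**Limits.** We report no experiments. The rules in Theorem 4 are worst-case constructions that depend on $R$ and $R'$, and we do not claim that developers follow them. The additive model ignores score saturation and evaluation noise. The record procedure takes $h$ and the tail exponent as inputs, and it can be slow because there may be only about $\log n$ records. Theorem 1 is a complete classification for its two-parameter family. The nonparametric theorems leave some cases open, including power tails with $\alpha=2$ and full recovery when heavy tails have different exponents.

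## A Related Work

**Linear causal representations.** ICA underlies linear non-Gaussian causal discovery (Shimizu et al., 2006) and its latent multi-domain versions (Jin & Syrgkanis, 2024; Chen et al., 2025). Recent work reduces the number of environments (Lee et al., 2026) or weakens independence between sources (Mesters et al., 2026). These results sample from a fixed distribution in each domain.

**Dependent and selected samples.** Kumbasar et al. (2026) allow mutually independent source processes. Zhang et al. (2016) study outcome-dependent selection of independent units. Felsenstein (1985) removes ancestry effects using a known tree. We know of no published identifiability result for a hidden lineage chosen by an arbitrary score-dependent rule.

**Techniques.** Our positive results build on threshold estimation (Hill, 1975), limit sets of samples (Davis et al., 1988), heavy-tailed causal discovery (Gnecco et al., 2021) and sparse component analysis (Georgiev et al., 2005). The new step is to make such information immune to the choice of parents. In Theorem 4, exchanging the roles of two step laws is the symmetrization idea from adversarial channels (Csiszár & Narayan, 1988). We combine it with stratified quadrature (Haber, 1966) and Hellinger criteria for absolute continuity (Kakutani, 1948; Shiryaev, 1996, §VII.6).

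## B Guarantee for the Record Procedure

Fix $\omega$ with $\sigma=\|(r_1,\dots,r_h)^\top\omega\|_\alpha>0$. Let $\zeta_t=\omega^\top R\epsilon_t$, and let $T(x)$ stand for each of $\Pr(\pm\zeta>x)$. Given the past and the parent,
$$Z_t^\pm=\pm\zeta_t-D_t^\pm$$
with fixed numbers $D_t^\pm\ge0$. This is the only property of the rule that we use, and it also holds for convex combinations of parents.

### B.1 Tails of a projection

Under (E), for all $0<\sigma_-<\sigma<\sigma_+$,
$$T(s)\le Ce^{-(s/\sigma_+)^p},\qquad T(x)\le Ce^{(s/\sigma_-)^p}T(x+s)\qquad(x\in\mathbb R,\ s\ge0).\tag{2}$$
For the first bound, $p\le1$ gives $|\zeta|^p\le\sum_i|\omega^\top r_i|^p|\epsilon_i|^p$. By independence, $\mathbb E\exp((|\zeta|/\sigma_+)^p)<\infty$. For the second, choose $i\le h$ with $|\omega^\top r_i|=\sigma$, condition on the other sources, and apply (E).

Under (P), the tail constants of independent summands add (Feller, 1971, §VIII.8), so $x^\alpha T(x)\to\sigma^\alpha$.

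In both cases $\zeta$ is unbounded and, for each $J$,
$$c_J:=\min_\pm\inf_{D\ge0}T(D+J)/T(D)>0.\tag{3}$$

### B.2 A ratio that the rule cannot change

**Lemma 1.** *Let $w_J$ take values in $[0,1]$. Suppose that*
$$\frac{\mathbb E\,w_J(\pm\zeta-D)}{\Pr(\pm\zeta-D>J)}\to\kappa\in[0,\infty]\quad\text{as }J\to\infty,$$
*uniformly in $D\ge0$ and in the sign. Then $W_{n,\hat J}/S_{n,\hat J}\to\kappa$ almost surely, and in probability uniformly over rules.*

*Proof.* Let $V_n$ be a sum of adapted increments in $[0,2]$. Let $\bar V_n$ be the sum of their conditional means given the past and the parent. Since $e^u\le1+u+u^2$ for $|u|\le1$, both processes
$$\exp\big(\pm\eta(V_n-\bar V_n)-2\eta^2\bar V_n\big),\qquad0<\eta\le\tfrac14,$$
are nonnegative supermartingales. By the maximal inequality, with probability at least $1-2e^{-\lambda}$,
$$|V_n-\bar V_n|\le2\eta\bar V_n+\lambda/\eta\quad\text{for all }n.\tag{4}$$

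We first show that $\hat J\to\infty$. Define $\tau_0=0$ and
$$\tau_{k+1}=\min\Big\{t>\tau_k:|\zeta_t|>\sum_{j\le\tau_k}|\zeta_j|\Big\}.$$
These times are finite and do not depend on the rule. The range of $y_0,\dots,y_{\tau_k}$ has length at most $\sum_{j\le\tau_k}|\zeta_j|$, so a record occurs in $(\tau_k,\tau_{k+1}]$. Thus $S_{n,0}\to\infty$ uniformly over rules.

By (3), $\bar S_{n,J}\ge c_J\bar S_{n,0}$. Applying (4) to both counts gives $S_{n,J}\to\infty$ for each fixed $J$, uniformly in probability. By monotonicity this also holds almost surely. Hence $\hat J\to\infty$ in both senses.

Now fix $\eta$ and apply (4) with $\lambda=J$ to $S_{n,J}$ and $W_{n,J}$ for all $J\ge J_0$. The total failure probability is at most $Ce^{-J_0}$. At $J=\hat J\ge J_0$ we have $S\ge J^2$, so the additive errors are at most $S/(\eta J)$. Also $\bar W/\bar S$ is a weighted average of the ratios in the hypothesis, so it tends to $\kappa$. Letting $J_0\to\infty$ and then $\eta\to0$ finishes the proof. ∎

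### B.3 Proof of Theorem 2

Write $x=J+D\ge J$. We treat the plus sign; the other is identical.

*Case (E), $\gamma>\sigma$.* Choose $K$ with $\Pr(|\zeta|\le K)\ge\frac12$. For $J\ge2K$,
$$\mathbb Ew_J(\zeta-D)\ge\tfrac12e^{-((x+K)/\gamma)^p}.$$
The first bound in (2), with $\sigma_+<\gamma$, gives $\kappa=\infty$.

*Case (E), $\gamma<\sigma$.* Split according to $k\le x-\zeta<k+1$, and use (2) with $\sigma_->\gamma$:
$$\mathbb Ew_J(\zeta-D)\le\sum_{k\ge\lfloor J/2\rfloor}e^{-(k/\gamma)^p}T(x-k-1)\le C\,T(x)\sum_{k\ge\lfloor J/2\rfloor}e^{-(k/\gamma)^p+((k+1)/\sigma_-)^p}.$$
So $\kappa=0$. Since $W$ is nondecreasing in $\gamma$, these two cases and Lemma 1 give $\hat\sigma(\omega)\to\sigma$.

*Case (P).* Here
$$x^\alpha\,\mathbb Ew_J(\zeta-D)=\mathbb E\big[(x/(x-\zeta))^\alpha;\ \zeta\le x-J/2\big].$$
The part with $\zeta\le x/2$ tends to $1$ by bounded convergence. The remainder is at most $(2x/J)^\alpha T(x/2)\le CJ^{-\alpha}$. Thus $\kappa=\sigma^{-\alpha}$, and again $\hat\sigma(\omega)\to\sigma$.

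*Fitting.* Put $R_h=(r_1,\dots,r_h)$. Almost surely the $\omega_j$ are dense, the first $d$ form a basis, and each has $R_h^\top\omega_j\ne0$. The fitting objective at $R_h$ tends to zero, so $\|\hat R^\top\omega_j\|_\alpha\to\|R_h^\top\omega_j\|_\alpha$ for every $j$.

Any sequence of matrices with this property is bounded, and each limit point $M$ satisfies $\|M^\top\omega\|_\alpha=\|R_h^\top\omega\|_\alpha$ for all $\omega$. The two kernels therefore agree, and $M^\top=OR_h^\top$ for a linear isometry $O$ of $(\mathbb R^h,\|\cdot\|_\alpha)$. For finite $\alpha\ne2$ these isometries are the signed permutations (Lamperti, 1958). The same holds for $\alpha=\infty$, since an isometry permutes the facets of the cube. This last argument is deterministic, so both modes of convergence carry over to $\hat R$. ∎

*Proof of Remark 1.* Now $\zeta$ is log-concave, so $\log T$ is concave. By (2), $\log T(x)/x\to-1/\sigma$. Hence $T(x+1)/T(x)\to e^{-1/\sigma}$. Lemma 1 with $w_J(z)=1\{z>J+1\}$ shows that $1/\log(S/W)\to\sigma$. Entries inside the convex hull of their predecessors affect neither count. ∎

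## C Guarantees from Near-Ties

### C.1 A small-set bound

**Lemma 2.** *Suppose $v_iv_j\ne0$ for two distinct $\beta$-spiky sources. For a set $E$ of Lebesgue measure $\mu\le\frac12$,*
$$\Pr(v^\top\epsilon\in E)\le\begin{cases}C|v_iv_j|^{-\beta}\mu^{2\beta},&\beta<1/2,\\ C_v\,\mu\log(1/\mu),&\beta=1/2.\end{cases}$$

*Proof.* Conditioning on the other sources only translates $E$. The density of $v_i\epsilon_i$ is at most $C|v_i|^{-\beta}|t|^{\beta-1}$. For $\beta<\frac12$, scaling gives
$$\int|t|^{\beta-1}|x-t|^{\beta-1}dt=C|x|^{2\beta-1}.$$
For $\beta=\frac12$, the part of the convolution with $|t|\ge1$ or $|x-t|\ge1$ is bounded, because one density is bounded there and the other integrates to one. The remaining part is at most $C_v(1+\log_+(1/|x|))$.

Both bounds decrease in $|x|$, so their integrals over $E$ are at most their integrals over $[-\mu/2,\mu/2]$. ∎

### C.2 Proof of Theorem 3(a) and (b)

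For large $n$, put $\delta_n=(n\log n\log\log n)^{-1/\beta}$. Let $m^\top$ be the row of $R^{-1}$ belonging to a spiky source $i$. Say that time $n$ is a *tie* if $|m^\top(x_n-x_j)|\le\delta_n$ for some $j<n$.

Under $R$, a tie occurs whenever $|\epsilon_{n,i}|\le\delta_n$. These events are independent and $\sum\delta_n^\beta=\infty$. So there are infinitely many ties almost surely.

Under $R'$, put $v=R'^\top m$. Given the past and the parent, a tie requires $v^\top\epsilon_n$ to fall in a set of measure at most $2n\delta_n$. If $v$ is nonzero at two spiky coordinates, Lemma 2 bounds this probability by
$$Cn^{2\beta-2}\quad(\beta<\tfrac12),\qquad\frac{C}{n\log n(\log\log n)^2}\quad(\beta=\tfrac12).$$
If $v$ is nonzero at a coordinate with bounded density, the bound is $Cn\delta_n$. All these bounds are summable, so there are finitely many ties. We have shown:

(∗) Under the hypotheses of (a) or (c), $R$ and $R'$ are separable unless $R'^\top m$ is supported on a single spiky coordinate.

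If all sources are spiky and this exception holds for every row, then $R^{-1}R'$ is a scaled permutation matrix. This proves (a).

For (b), the count at a normalized row dominates a binomial variable with mean at least $c\log^2n$. It therefore exceeds $(\log n)^{3/2}$ with probability tending to one.

Let $\theta=n^{2-1/\beta}(\log n)^{4/\beta}$, and call a unit vector $m$ *bad* if it is farther than $\theta$ from every signed normalized row. For bad $m$, the two largest coordinates of $v=R^\top m$ satisfy $|v_iv_j|\ge c\theta$. At tolerance $2\delta$, each time contributes to the count with conditional probability at most
$$C\theta^{-\beta}(n\delta)^{2\beta}=C/n.$$
The count reaches $k$ with probability at most $C^k/k!$. For $k\ge(\log n)^{3/2}$ this is smaller than every negative power of $n$.

By the moment assumption, the diameter of the leaderboard is at most $\sum_{t\le n}|R\epsilon_t|\le n^C$ with probability tending to one. A union bound over a $\delta n^{-C}$-net of the bad vectors finishes the proof. ∎

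### C.3 Proof of Theorem 3(c)

**Lemma 3.** *Suppose $R^\top m$ is a nonzero multiple of the $i$-th coordinate vector, and source $i$ is $\beta$-spiky with $\beta<1/2$. There is a function of the leaderboard, defined using only $m$ and $\beta$, that almost surely equals the law of $\sum_{l\ne i}\epsilon_lr_l$ under every rule.*

*Proof.* Put $y_j=m^\top x_j$. Call time $n$ *clean* if
$$\max_{j<n}\sum_{j'<n,\ j'\ne j}|y_j-y_{j'}|^{\beta-1}\le\delta_n^{\beta-1}/\log\log n.$$

*Step 1: with probability tending to one, all times in $(N/2,N]$ are clean.* Each new $y_j$ falls in a given interval of length $t$ with conditional probability at most $Ct^\beta$. Apply a Chernoff bound to the later points in intervals centered at each $y_j$, with dyadic lengths between $N^{-1/\beta}$ and $1$. Every interval's points lie near its earliest point. So with probability tending to one,
$$\text{every interval of length }t\text{ contains at most }C(Nt^\beta+\log N)\text{ of }y_0,\dots,y_N.\tag{5}$$

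Let $\gamma=(N\sqrt{\log N})^{-1/\beta}$. Suppose a set of points satisfies the bound in (5) and is $\gamma$-separated. The $k$-th nearest neighbor of any point is at distance at least $k\gamma/2$. For $k\ge2C\log N$ it is also at distance at least $c(k/N)^{1/\beta}$. Since $(1-\beta)/\beta>1$,
$$\sum_{j'\ne j}|y_j-y_{j'}|^{\beta-1}\le C\gamma^{\beta-1}(\log N)^\beta+CN^{(1-\beta)/\beta}\le C\gamma^{\beta-1}(\log N)^\beta.\tag{6}$$

While the existing points have both properties, the next point breaks the separation with probability at most $C\gamma^\beta(\log N)^\beta$. Indeed, points within $2\gamma$ of the parent contribute $C\gamma^\beta$, and the others contribute $C\gamma$ times the sum in (6). Over $N$ steps the total is at most $C(\log N)^{\beta-1/2}\to0$.

Hence (6) holds for $y_0,\dots,y_N$ with probability tending to one. For $n\in(N/2,N]$, its right side is at most
$$C\delta_n^{\beta-1}(\log N)^{\beta-(1-\beta)/(2\beta)}.$$
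The exponent of $\log N$ is negative, which proves the claim.

*Step 2: clean ties reveal parents.* By Step 1, the expected share of $\sum_{n\le N}\delta_n^\beta$ due to times that are not clean tends to zero. Thus $\sum_{n\text{ clean}}\delta_n^\beta=\infty$ almost surely.

At a large clean time, earlier points are more than $2\delta_n$ apart, so a tie has a unique partner $j(n)$. A tie with the parent has conditional probability at least $c\delta_n^\beta$. A tie with any other point has conditional probability at most $C\delta_n^\beta/\log\log n$.

Lévy's Borel–Cantelli lemma says that the number of adapted events that occur is finite when their conditional probabilities are summable, and is asymptotic to that sum otherwise (Williams, 1991, §12.15). So there are infinitely many clean ties, and $j(n)=a(n)$ for a fraction of them tending to one.

*Step 3: read off the law.* Whether $n$ is a clean tie depends only on the past, the parent and $\epsilon_{n,i}$. The other coordinates of $\epsilon_n$ at those times are therefore i.i.d. with their original law. At correct ties, $|\epsilon_{n,i}|\le C\delta_n\to0$. Hence the empirical law of $x_n-x_{j(n)}$ over clean ties converges weakly to the law of $\sum_{l\ne i}\epsilon_lr_l$. ∎

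Suppose $R,R'$ are not separable, and let $m^\top$ be the row of $R^{-1}$ for a spiky source $i$. By (∗), Lemma 3 applies with this $m$ under both matrices. So $\sum_{l\ne i}\epsilon_lr_l$ and $\sum_{l\ne i'}\epsilon_lr_l'$ have the same law, for some $i'$.

Two full-column-rank mixtures of independent nondegenerate sources, at most one of them Gaussian, can have the same law only if their columns agree up to order and scale (Comon, 1994; Eriksson & Koivunen, 2004). Thus every $r_l$ with $l\ne i$ is parallel to a column of $R'$. A second spiky source gives the same conclusion for $r_i$. ∎

## D Construction of Indistinguishable Leaderboards

Let $U=[-\frac12,\frac12]^d$. Let $\nu$ be the density of $R\epsilon$, and $u_y$ the uniform density on $y+RU$. If the parent is drawn from a distribution $\pi$ on the existing entries, the next entry has density $\pi*\nu$.

### D.1 A summable quadrature error

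**Lemma 4.** *Draw $k$ independent points from $u_y$, and let*
$$e(k)=\mathbb E\min_\pi d_H^2(\pi*\nu,u_y*\nu),$$
*where $\pi$ ranges over distributions on those points. Put $e(0)=2$. Under Assumption 2, $\sum_ke(k)<\infty$.*

*Proof.* By affine invariance take $R=I$ and $y=0$. Divide $U$ into $b^d$ equal subcubes, where $b=\lfloor k^{1/(2d)}\rfloor$. Except with probability at most $\sqrt k\,e^{-\sqrt k/8}$, each contains at least $k/(2b^d)$ points. On that event, give each subcube mass $b^{-d}$, split equally among its points.

Condition on the subcube of each point. Then $\pi*\nu(x)$ has mean $u_0*\nu(x)=\prod_i\bar f_i(x_i)$. Its variance is at most
$$\frac1k\,\mathbb E\big(\nu(x-Y)-\nu(x-Y')\big)^2,$$
where $Y,Y'$ are independent uniform points of the same uniformly chosen subcube. The pairs $(Y_i,Y_i')$ are independent across $i$. Telescoping the product and using Cauchy–Schwarz bounds the variance by
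$$\frac dk\sum_i\Delta_i(x_i)\prod_{j\ne i}\overline{f_j^2}(x_j),\qquad\Delta_i(x)=\mathbb E\big(f_i(x-Y_i)-f_i(x-Y_i')\big)^2.$$

We have $\int\Delta_i\le Cb^{-s}$, $\int\overline{f_i^2}<\infty$ and $\Delta_i\le2\overline{f_i^2}\le2f_i^*\bar f_i$. Splitting the integrals at $\bar f_i=t$, for small $t$, gives
$$\int\frac{\overline{f_i^2}}{\bar f_i}<\infty,\qquad\int\frac{\Delta_i}{\bar f_i}\le\frac{Cb^{-s}}t+Ct^s.$$
Take $t=b^{-s/2}$ and use $(\sqrt f-\sqrt g)^2\le(f-g)^2/g$. Where the mean is zero, $\pi*\nu$ is zero almost surely. We obtain $e(k)\le Ck^{-1}b^{-s^2/2}+2\sqrt k\,e^{-\sqrt k/8}$ for large $k$, which is summable. ∎

### D.2 Proof of Theorem 4

**Step 1: a common target.** Take $x_0=0$. Let $I$ index the columns in which $R$ and $R'$ differ. Let $\epsilon,\epsilon'$ be source vectors and $V,V'$ uniform on $U$, all independent. Write $\epsilon_I'$ for $\epsilon'$ with the coordinates outside $I$ set to zero. Let $g$ be the density of
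$$R(\epsilon+V)+R'(\epsilon_I'+V').$$
The other columns agree, so $g$ is unchanged when $R$ and $R'$ are exchanged. Let $Q$ be the law under which $x_1,x_2,\dots$ are i.i.d. with density $g$. We construct a rule for $R$; the rule for $R'$ is symmetric. With $Y=R'(\epsilon_I'+V')$,
$$g=\mathbb E[u_Y*\nu].\tag{7}$$

**Step 2: the target supplies its own parents.** The density of $R(\epsilon+V)+R'V'$ is continuous. It is positive on the compact set $RU+R'U$, because $\nu>0$ almost everywhere near zero. So for some $\rho>0$ it is bounded below on $RU+R'U+R'[-\rho,\rho]^d$.

Consider a value $y=R'(z+v)$ of $Y$, where $z$ is supported on $I$ and $v\in U$. Restricting the integral defining $g$ to $\|\epsilon_I'-z\|_\infty\le\rho$ gives
$$g\ge q(z)\,u_y,\qquad q(z)=c\prod_{i\in I}\Pr(|\epsilon_i-z_i|\le\rho).\tag{8}$$
The sources in $I$ are light, so $\mathbb E[1/q(\epsilon_I')]<\infty$.

**Step 3: the total error is finite.** Let $\pi_n^*$ be a measurable minimizer of $d_H^2(\pi*\nu,g)$ over distributions on $x_0,\dots,x_n$. Choose the next parent from
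$$\pi_n=(1-2^{-n})\pi_n^*+2^{-n}\,\mathrm{Unif}\{x_0,\dots,x_n\}.$$
Put $\eta_n=d_H^2(\pi_n*\nu,g)$. By (7) and the joint convexity of $d_H^2$,
$$\eta_n\le2^{1-n}+\mathbb E_Y\min_\pi d_H^2(\pi*\nu,u_Y*\nu).$$

Fix $y$ and write $q=q(z)$. By (8), each draw from $g$ can be realized as a draw from $u_y$ with probability $q$. Under $Q$, the expected minimum is therefore at most $\mathbb E\,e(\mathrm{Bin}(n,q))$. Since $\sum_{n\ge0}\Pr(\mathrm{Bin}(n,q)=k)=1/q$ for every $k$, Lemma 4 gives
$$\sum_n\mathbb E_Q\,\eta_n\le4+\mathbb E\Big[\frac1{q(\epsilon_I')}\Big]\sum_ke(k)<\infty.\tag{9}$$

**Step 4: the likelihood ratio converges.** Let $P$ be the leaderboard law under this rule, and put $\ell_n=(\pi_{n-1}*\nu)(x_n)/g(x_n)$. Under $Q$, given the past, $\sqrt{\ell_n}-1$ has mean $-\eta_{n-1}/2$ and second moment at most $\eta_{n-1}$. By (9) and $L^2$ martingale convergence, both $\sum(\sqrt{\ell_n}-1)$ and $\sum(\sqrt{\ell_n}-1)^2$ converge $Q$-almost surely.

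Hence $L_n=\prod_{t\le n}\ell_t$ has a finite limit $L$, which is positive unless some factor vanishes. Moreover,
$$P(E)\ge\mathbb E_Q[L1_E]\quad\text{for every event }E.\tag{10}$$
For events depending on finitely many entries, this follows from $P(E)\ge\mathbb E_Q[L_n1_E]$ for large $n$ and Fatou's lemma. The monotone class theorem extends it to all events. Define $P'$ and $L'$ in the same way for $R'$.

The tail products $\prod_{t>n_0}\ell_t$ tend to one $Q$-almost surely. So if the first $n_0$ entries are supplied from $g$, the analogue of (10) shows that both laws tend to $Q$ in total variation as $n_0\to\infty$. This proves Remark 2.

**Step 5: bounded sources.** Here $g$ is positive on the interior of a convex body containing $0$ and vanishes outside it. Both step densities are positive almost everywhere on a ball of some radius $\rho_0$ around zero.

With positive $Q$-probability, an initial segment moves in steps shorter than $\rho_0$ and comes within $\rho_0$ of every point of the body. Every entry is then within $\rho_0$ of an earlier one. All earlier entries have positive weight, so almost surely no factor vanishes under either rule. By (10), both $P$ and $P'$ dominate the nonzero measure $\min(L,L')\,dQ$. This proves (b).

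**Step 6: sources with full support.** Now $L_n$ is the exact likelihood ratio of the first $n$ entries, and $L>0$ almost surely under $Q$. The event $E=\{\sup_nL_n\le2\}$ has $Q(E)\ge\frac12$ by the maximal inequality. By (10), $P(E)>0$.

Modify the rule as follows. Whenever the running product exceeds $2$, forget every entry except $x_0$ and restart the construction. Call the resulting law $\tilde P$. Under both $\tilde P$ and $Q$, successive attempts are independent and have a fixed positive probability of lasting forever. So there are finitely many restarts almost surely.

The overall likelihood ratio $\tilde L_n$ is eventually a fixed positive finite number times the running product of the last attempt. Therefore
$$\tilde P\big(\sup_n\tilde L_n<\infty\big)=1,\qquad Q\big(\lim_n\tilde L_n>0\big)=1.$$
For laws that are equivalent on every finite horizon, these conditions imply $\tilde P\ll Q$ and $Q\ll\tilde P$, respectively (Shiryaev, 1996, §VII.6). The same holds for $R'$, which proves (a). ∎

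## E Proofs of Theorem 1 and the Corollaries

**Theorem 1(a).** If $\beta\le\frac12$, the density $f_{\beta,p}$ is $\beta$-spiky and Theorem 3(a) applies. If $p\le1$, its tail satisfies $T(x)\asymp(1+x)^{\beta-p}e^{-x^p}$ for $x\ge0$. Since $(x+s)^p\le x^p+s^p$,
$$T(x)\le C(1+s)^{|\beta-p|}e^{s^p}T(x+s).$$
For $x<0$ the same bound follows from $T(x+s)\ge T(s)$. Thus (E) holds with $h=d$. Fix any dense sequence of nonzero directions. The almost sure limit in Theorem 2 then separates $R$ from $R'$.

**Theorem 1(b).** Let $f=f_{\beta,p}$ with $\beta>\frac12$ and any $p>0$. Then $f\in L^2$. Near zero $|f'(x)|\le C|x|^{\beta-2}$, and $f'$ is square integrable away from zero. Splitting at $|x|=2t$ gives
$$\int(f(x+t)-f(x))^2dx\le Ct^{\min(2\beta-1,\,1)}.$$
The function $\bar f$ is positive and continuous, and $-\log f^*(x)\sim-\log\bar f(x)\sim|x|^p$. For small $t$ we therefore have $f^*\le\bar f^{1/2}$ on $\{\bar f<t\}$, and the integral of $f^*$ over that set is at most $t^{1/4}\int\bar f^{1/4}$. So Assumption 2 holds.

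If also $p>1$, then $f(x)/\Pr(|\epsilon_i-x|\le\rho)\le Ce^{-c|x|^{p-1}}$ for large $|x|$. The denominator is bounded below on compact sets, so the source is light. Theorem 4(a) applies. ∎

**Corollary 2.** The checks above show that all sources satisfy Assumption 2, that (E) holds with the given $h$, and that the last $d-h$ sources are light. Apply Theorems 2 and 4(a). ∎

**Corollary 1.** The theorems consistently recover the rows of each $R_k^{-1}=B_kG^{-1}$, up to order and scale. We claim that only the true orderings make the span of the first $j$ rows the same in all families, for every $j$.

Multiply by $G$, and suppose inductively that the first $j-1$ rows are correctly placed. They span the first $j-1$ coordinates. Modulo these coordinates, the rows placed $j$-th must be parallel. By triangularity they have a common true index $i\ge j$. By non-degeneracy they span a quotient space of dimension $i-j+1$, so $i=j$.

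Now order the estimated rows to minimize the total distance between the orthogonal projections onto these spans across families. There are finitely many orderings, and only the true one has limiting distance zero. It is therefore selected with probability tending to one. Any one ordered matrix estimates $G^{-1}$ up to a lower-triangular factor, and the inverses of the ordered matrices give the response directions. ∎
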